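# Independent of Weisfeiler–Lehman: Any Persistence Diagram Can Be Hidden at Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent homology separates some graphs that the Weisfeiler–Lehman (WL) test does not. We determine how much of a persistence diagram the test can miss. Over any prime field $\mathbb F_p$, it can miss every finite bar of positive dimension. Given any $N$ such bars, we construct $2^N$ bounded-degree graphs that $k$-WL cannot distinguish and whose finite persistence diagrams are exactly the $2^N$ subsets of these bars. The graphs have $O(N+k\nu)$ vertices, where $\nu$ points suffice to pierce the bars, and we prove that this size is optimal. In particular, $\Theta(n)$ bars of an $n$-vertex graph can be chosen freely within one equivalence class of $\Theta(n)$-WL. Topological networks with coefficients of any other characteristic cannot distinguish the graphs either. It follows that the only additive statistics of these bars that WL can approximate come from the Euler characteristic, and that a fixed one-layer topological network has an advantage over linear-order WL that survives a linear number of edge edits.

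## 1 Introduction

The Weisfeiler–Lehman (WL) hierarchy is the standard scale on which graph neural networks are compared [6, 25]. Persistent homology offers a different source of features, computed by linear algebra on a filtered clique complex [4, 20, 21]. The case for topological layers rests on the expectation that these features carry substantial information which equivariant layers cannot recover.

Existing results support a weak form of this expectation. Jones, Schardt, Bilakanti, Iyadomi and Chang [22] interleave equivariant layers with persistent homology, and separate a pair of graphs that 3-WL does not. In logic, matrix rank over a finite field is known to escape every level of the hierarchy, because it detects the twist in the Cai–Fürer–Immerman (CFI) construction [6, 10]. Such results show that WL misses *something*. They leave open which diagrams can occur within one WL class, and whether those diagrams must at least be close.

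The usual construction suggests that they might be. A CFI twist changes the right-hand side of a linear system, which changes the rank of the augmented matrix by at most one. Hiding this one change from $k$-WL costs $\Theta(k)$ vertices, so repeating the construction affects only an $O(1/k)$ fraction of the graph's size. Over $\mathbb Q$ nothing can be hidden on bounded-degree graphs, since rational rank is definable in fixed-point logic with counting [19]. This paper shows that over $\mathbb F_p$ the finite diagram is unconstrained in positive dimensions, and finds the exact order of the cost. Appendix A discusses related works in more detail.

**Contributions.** First, we prove a *realization theorem*: all subsets of any $N$ finite bars of positive dimension occur within one $k$-WL class of bounded-degree graphs with $O(N+k\nu)$ vertices (Theorem 2). The cost of defeating $k$-WL is paid once for each group of overlapping bars, and each further bar costs a constant. Second, we prove a *matching lower bound* for every diagram (Theorem 3). Third, we show that the architecture of [22] cannot distinguish these graphs in any other characteristic, at any depth (Theorem 4). Finally, we classify the additive vectorizations that WL can approximate (Corollary 9) and obtain a separation that is robust to noise (Corollary 10).

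## 2 Preliminaries

**Graphs and notation.** A *filtered graph* is a finite simple graph $G$ with a feature $f(v)\in[0,\infty)$ at each vertex. Its clique complex $K(G)$ is filtered by $f(\sigma)=\max_{v\in\sigma}f(v)$. We write $K_s$ and $K_{<s}$ for the subcomplexes on which $f\le s$ and $f<s$, and $[N]=\{1,\dots,N\}$.

**Persistent homology.** The diagram $\mathrm{Dgm}(G;\mathbb K)$ over a field $\mathbb K$ is the multiset of bars $[a,b)_j$ of the persistence modules $s\mapsto H_j(K_s;\mathbb K)$. We write multisets additively and omit empty bars. A bar is *essential* if $b=\infty$ and *finite* otherwise. A filtered chain complex over a field is a direct sum of single generators and pairs of generators $\partial y=x$. These give the essential and the finite (or empty) bars, respectively [5].

**Topologically-augmented networks.** An order-$r$ network of [22] stores features on $r$-tuples of vertices. Each layer applies linear equivariant maps, matrix products and pointwise maps. It scores each simplex $\sigma$ by a function of the mean feature on $\sigma^r$, and takes maxima over faces to obtain a filtration. It then discards essential bars and pools the finite ones by attention. Node-level pooling at a vertex $u$ uses tie-merging, so it depends only on the diagram and on the dimensions and filtration values of the simplices containing $u$. The pooled features are fused pointwise into the tensor. The readout uses sums or maxima.

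**Weisfeiler–Lehman hierarchy.** We use the indexing of [22] and treat features as vertex colors. In each round of the bijective $k$-pebble game, Spoiler lifts one of $k$ pebble pairs. Duplicator chooses a bijection between the vertex sets, and Spoiler places the pair on a vertex and its image. Duplicator wins if the pebbles always define a color-preserving partial isomorphism. In that case we call the graphs *$k$-equivalent*.

**Proposition 1** (Pebble game [6, 18])**.** *For $k\ge2$, two filtered graphs are $k$-equivalent if and only if $k$-WL does not distinguish them, if and only if they satisfy the same sentences of $k$-variable counting logic.*

## 3 Persistence Diagrams Within One WL Class

The *piercing number* of a finite family of closed intervals is the least number of points that meet all of them. It equals the largest number of pairwise disjoint intervals in the family, and the points can be chosen among the right endpoints.

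**Theorem 2** (Realization)**.** *For every prime $p$ and every $d\ge1$ there is a constant $\kappa$ with the following property. Let $k\ge2$, and for $i\in[N]$ let $1\le j_i\le d$ and $0\le a_i\le b_i<\infty$. Let $\nu$ be the piercing number of the intervals $[a_i,b_i]$. Then there are connected filtered graphs $G_S$, for $S\subseteq[N]$, such that:*

1. *each $G_S$ has at most $\kappa(N+k\nu)$ vertices, maximum degree at most $\kappa$, and features among $0$, the $a_i$ and the $b_i$;*
2. *all the $G_S$ are $k$-equivalent;*
3. *for a multiset $J$ of essential bars that does not depend on $S$,*

$$\mathrm{Dgm}(G_S;\mathbb F_p)=J+\sum_{i\in S}[a_i,b_i)_{j_i}+\sum_{i\notin S}\Big([a_i,\infty)_{j_i}+[b_i,\infty)_{j_i+1}\Big).$$

The finite bars of $G_S$, which are the ones the networks of [22] use, are therefore exactly those indexed by $S$. Applying the theorem to a union of two diagrams shows that any two finite diagrams in positive dimensions occur in one WL class. If $\nu$ is bounded we may take $k=N$. The number of hidden bars and the WL order are then both linear in the number of vertices.

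Section 4 gives the construction, and Appendix B.1 assembles the proof.

### 3.1 Expressivity Analysis

Both terms of the size bound are necessary, for every diagram.

**Theorem 3** (Optimality)**.** *Let $D$ consist of $N$ nonempty finite bars of positive dimension whose closures have piercing number $\nu$, and let $k\ge2$. Suppose that two $k$-equivalent filtered graphs have $n$ vertices and maximum degree at most $\Delta$. Suppose also that, over some field, their finite bars of positive dimension form $D$ and $\varnothing$, respectively. Then*

$$n\ge\max\Big\{\frac N{2^\Delta},\ \frac{k\nu}{\Delta+1}\Big\}.$$

The reason is that a bar can only be hidden by vertices that enter the filtration during its lifetime. The proof is in Appendix B.2.

Learned filtrations and topological feedback do not reveal $S$ if they use the wrong coefficients.

**Theorem 4** (Other characteristics)**.** *The graphs in Theorem 2 can be chosen so that the following also holds. If $2r+d+2\le k$, then every order-$r$ network of [22] with coefficients of characteristic different from $p$ has the same output on all the $G_S$, whatever its depth and parameters.*

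The proof, by Fourier decomposition of the chain complex, is in Appendix B.3.

## 4 Construction

**Overall pipeline.** We build a sparse linear system that multiplies a codeword coordinatewise by a vector $\alpha$. On a set of independent coordinates, $\alpha$ is the indicator of $S$, so the system passes or blocks each of $N$ signals. We realize the signals as homology classes. Because products of codewords also satisfy local checks, the system has local symmetries that can alter any small part of $\alpha$. These symmetries give Duplicator a winning strategy.

### 4.1 Codes with a multiplication property

Let $\Gamma$ be a bipartite multigraph with sides $U,U'$ and edge set $E$. The notation $e=uv$ always means $u\in U$ and $v\in U'$. Let $E(w)$ be the set of edges at a vertex $w$. Given subspaces $C_w\subseteq\mathbb E^{E(w)}$ over a field $\mathbb E$, their *Tanner code* [28] is

$$\mathcal C=\{c\in\mathbb E^E: c|_{E(w)}\in C_w\text{ for all }w\}.$$

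Write $*$ for the coordinatewise product, and set $B_w=\{c*c':c,c'\in C_w\}^\perp$.

**Proposition 5.** *Let $p$ be prime and $q=p^5$. There is a finite field $\mathbb E$ of characteristic $p$ such that, for every $m\ge1$, there are a $(q^2+1)$-regular bipartite multigraph $\Gamma$ with $O_p(m)$ vertices and subspaces $C_w\subseteq\mathbb E^{E(w)}$ satisfying:*

1. *$\dim\mathcal C\ge m$;*
2. *any values on at most $8q$ coordinates of $E(w)$ extend to an element of $B_w$;*
3. *every set $W$ of at most $m$ vertices spans at most $2q|W|$ edges.*

Counting constraints does not give the first property. Appendix E obtains it from a surface in a Hilbert modular variety.

### 4.2 From presentations to clique complexes

A *timed presentation* consists of finitely many generators and relations, each with a time in $[0,\infty)$. A relation is a nonempty list of generators, read as their sum, and is no earlier than any of them. Repetitions are allowed, and $-g$ stands for $p-1$ copies of $g$. Generators and relations are partitioned into *blocks*. Let $M_s$ be the $\mathbb F_p$-vector space presented by the generators and relations of time at most $s$. These spaces form a persistence module $M$.

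Fix $j\ge1$. Let $\Sigma$ be the second barycentric subdivision of the boundary of a $(j+1)$-simplex, with an orientation and a base vertex. For each $r\ge1$, remove the interiors of $r$ vertex-disjoint top simplices from a triangulated $(j+1)$-sphere, and subdivide barycentrically twice. Call the resulting oriented manifold $P_r$. Identify each boundary component with $\Sigma$, preserving orientation.

The graph of the presentation is the 1-skeleton of the following space.

- Each generator has a copy of $\Sigma$, called its *sphere*. The vertices of the sphere have the generator's time as their feature.
- Each relation with $r$ terms has a copy of $P_r$, called its *piece*. The boundary components are identified with the spheres of the terms. The interior vertices have the relation's time as their feature.
- Each block has a *hub* with feature $0$, joined to the base vertex of every sphere in the block. The hubs are joined in a path.

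**Lemma 6.** *Over $\mathbb F_p$, the diagram of this graph consists of:*

1. *the bar $[0,\infty)_0$;*
2. *the bars of $M$, in dimension $j$;*
3. *$r-1$ bars $[s,\infty)_1$ for each relation with $r$ terms and time $s$;*
4. *essential bars of dimension $j+1$, of which $R_s-V_s+\dim M_s$ are born by time $s$. Here $R_s$ and $V_s$ count the relations and generators of time at most $s$.*

The proof is in Appendix C.1.

### 4.3 Many switches in one linear system

Suppose first that all $N$ bars have the same dimension $j$ and that some $t$ lies in every $[a_i,b_i]$. Apply Proposition 5 with $m=N+2k$. Choose $I=\{e_1,\dots,e_N\}\subseteq E$ so that $\mathcal C\to\mathbb E^I$ is onto.

Write $X^\vee=\mathrm{Hom}_{\mathbb F_p}(X,\mathbb F_p)$, and fix a nonzero $\lambda\in\mathbb E^\vee$. Put $X_w=C_w\oplus C_w^\perp$, with elements written $(c,y)$. For $\mu\in\mathbb E^\vee$, an expression such as $\mu(y_e)$ denotes a functional on $X_w$.

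For each $\alpha\in\mathbb E^E$ we define a timed presentation whose blocks are the vertices of $\Gamma$. It has a generator $[w,\varphi]$ of time $t$ in block $w$ for every $\varphi\in X_w^\vee$. It also has a generator $x_i$ of time $a_i$ in block $u$, where $e_i=uv$. The relations are as follows.

- **(R1)** For all $\varphi,\varphi'\in X_w^\vee$, block $w$ contains $[w,\varphi]+[w,\varphi']-[w,\varphi+\varphi']$, of time $t$.
- **(R2)** For $e_i=uv$, block $u$ contains $x_i-[u,\lambda(c_{e_i})]$, of time $t$.
- **(R3)** For $e=uv$ and $\mu,\mu'\in\mathbb E^\vee$, block $v$ contains
$$R(e,\mu,\mu')=[u,\ \mu(y_e-\alpha_ec_e)+\mu'(c_e)]+[v,\ \mu(y_e)-\mu'(c_e)].$$
Its time is $t$ if $e\notin I$ or $\mu=0$. Its time is $b_i$ if $e=e_i$ and $\mu=\lambda$, and we then call it a *closing relation*. In all other cases it is omitted.

Let $G(\alpha)$ be the resulting graph. Its vertex set and features do not depend on $\alpha$. Let $\alpha_S$ be the indicator vector of $\{e_i:i\in S\}$.

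**Lemma 7.** *For $\alpha=\alpha_S$, the bars of $M$ are $[a_i,b_i)$ for $i\in S$, the bars $[a_i,\infty)$ for $i\notin S$, and a number of bars $[t,\infty)$ that does not depend on $S$.*

The proof is in Appendix C.2.

For general bars, choose $\nu$ piercing points among the $b_i$. Divide the bars into at most $d\nu$ nonempty groups, each with one dimension and one piercing point. Apply the construction to each group and join the hub paths end to end. From now on $\Gamma$ is the disjoint union of the multigraphs used, $G(\alpha)$ is the combined graph, and $G_S=G(\alpha_S)$.

### 4.4 Hiding the switches

Let $\Omega_w$ consist of the hub, the sphere vertices and the interior vertices of pieces in block $w$. If $\beta\in B_w$ and $c\in C_w$, then $\beta*c\in C_w^\perp$. Hence

$$\theta_\beta(c,y)=(c,\ y-\beta*c)$$

is an automorphism of $X_w$. We let $\beta$ act on block $w$ by

$$[w,\varphi]\mapsto[w,\varphi\circ\theta_\beta],\qquad R(e,\mu,\mu')\mapsto R\big(e,\mu,\mu'+\mu(\beta_e\,\cdot)\big).$$

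It permutes the relations (R1) accordingly, and fixes the $x_i$, the relations (R2) and the hub. Moving spheres and pieces with their labels gives a feature-preserving action of $B_w$ on $\Omega_w$.

Fix $\alpha,\alpha'\in\mathbb E^E$. A *solution on* $W\subseteq V(\Gamma)$ is a family $\beta_w\in B_w$, for $w\in W$, such that

$$\beta_{u,e}+\beta_{v,e}=\alpha'_e-\alpha_e\qquad\text{for every edge }e=uv\text{ inside }W.\tag{1}$$

Call $W$ *closed* if every vertex outside it has at most $4q$ edges into it. Intersections of closed sets are closed, so $W$ has a least closed superset $\mathrm{cl}(W)$.

Consider a tuple of at most $k$ vertices of $G(\alpha)$, and let $W$ be the set of blocks it meets. We say that it is *matched* with a tuple of $G(\alpha')$ if some solution on $\mathrm{cl}(W)$ carries the first tuple to the second.

**Lemma 8.** *Matched tuples define feature-preserving partial isomorphisms. They remain matched when entries are deleted, reordered or repeated, within the length bound $k$. If $\bar z,\bar z'$ are matched and have length less than $k$, there is a bijection $\pi$ between the vertex sets such that $(\bar z,z)$ and $(\bar z',\pi(z))$ are matched for every $z$.*

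The proof is in Appendix C.3. Since the empty tuples are matched, all the graphs $G(\alpha)$ are $k$-equivalent.

## 5 Consequences for Graph Learning

### 5.1 Which vectorizations can WL approximate?

Betti curves, total persistence and the coordinates of persistence images are all sums over bars. Consider any statistic of this form in positive dimensions,

$$\Phi(G)=\sum_{[a,b)_j\in\mathrm{Dgm}(G;\mathbb F_p),\ j\ge1}\phi_j(a,b),$$

where the real functions $\phi_j$ are defined for $0\le a<b\le\infty$.

**Corollary 9.** *Exactly one of the following holds.*

1. *There is a function $g$ with $g(\infty)=0$ such that $\phi_j(a,b)=(-1)^j(g(a)-g(b))$ for all $j,a,b$. On graphs of maximum degree at most $\Delta$, the statistic $\Phi$ is then determined by $\max(3,\Delta+1)$-WL.*
2. *There is $\delta>0$ such that, for arbitrarily large $n$, two $\lfloor\delta n\rfloor$-equivalent $n$-vertex graphs satisfy $|\Phi(G)-\Phi(G')|\ge\delta n$. These graphs have uniformly bounded degree and use at most three fixed feature values.*

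In the second case, no predictor bounded by WL of sublinear order approximates $\Phi/n$ with vanishing worst-case error. Every nonzero additive statistic that discards essential bars is in this case. The proof is in Appendix D.1.

### 5.2 A robust separation

Let $T(G)$ be the mean lifetime of the finite one-dimensional bars over $\mathbb F_p$.

**Corollary 10.** *The statistic $T$ is a pooled topological feature of a fixed one-layer, order-2 network of [22]. For each $p$ there are $\Delta,\delta>0$ and, for arbitrarily large $n$, graphs $G,G'$ with $n$ vertices and maximum degree at most $\Delta$ such that:*

1. *$G$ and $G'$ are $\lfloor\delta n\rfloor$-equivalent;*
2. *$T(G)=1$ and $T(G')=2$;*
3. *either value changes by at most $1/4$ under any $\delta n$ or fewer edge edits that keep the degrees at most $2\Delta$.*

The proof is in Appendix D.2.

## 6 Conclusion

Over a prime field, the WL class of a filtered graph need not determine any of its finite bars of positive dimension. Hiding a prescribed diagram from $k$-WL in bounded degree takes $\Theta(N+k\nu)$ vertices. Topological layers can therefore supply a linear amount of information that is unavailable to WL of linear order, and which information they supply depends on the coefficient field. These are worst-case results with very large constants. They do not explain accuracy on molecular benchmarks, and finding small examples with the same behavior remains open.

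## A Related Works

**Expressivity of persistent homology.** The comparisons in [4, 20, 21, 22] concern which pairs of graphs can be separated. Approximation of graph persistence by neural networks is studied in [30]. In characteristic zero, normalized Betti numbers of bounded-degree complexes can even be estimated from local statistics [13].

**Lower bounds for counting logic.** Encoding linear equations by local symmetries goes back to [1, 6]. The works [2, 26] make such lower bounds robust, for constraint satisfaction and for distance from isomorphism. Our closure argument follows the standard expansion method of this literature. The idea behind Theorem 4, that symmetries of $p$-power order are invisible to linear algebra in other characteristics, comes from [9].

**Codes with multiplication.** Hiding many secrets in one codeword and multiplying them coordinatewise is the idea of packed secret sharing [15]. Codes that combine multiplication with local checks are developed in [12, 23], and asymptotically good locally testable ones in [16]. We do not claim the existence of good sparse multiplicative codes as new. Appendix E proves the particular form we need, using the strata of [17]. The configuration of rational curves that appears there is the analogue of the one described in [3]. Codes from higher-dimensional modular varieties also appear in [24].

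**Positioning of our work.** In the constructions of [1, 2, 6, 26], the hidden data is the right-hand side of a linear system. Here it is a linear number of coefficients of a linear map, each of which controls one bar. This is what permits exact realization at constant cost per bar.

## B Deferred Proofs from Section 3

### B.1 Proof of Theorem 2 (Realization)

*Proof.* A group of $N'$ bars uses $O_p(N'+k)$ blocks. There are at most $d\nu$ groups, so there are $O_{p,d}(N+k\nu)$ blocks in total. Since $|X_w|=|\mathbb E|^{q^2+1}$, each block has a bounded number of generators and relations. Each relation has at most $p+1$ terms, and each generator occurs in a bounded number of relations. All bounds depend only on $p$ and $d$, which proves part 1.

Part 2 follows from Lemma 8, since Duplicator can keep the pebbled tuples matched.

For part 3, the groups are joined by bridges at time $0$, so their reduced persistence modules add. Consider one group. By Lemma 7, removing $i$ from $S$ replaces the bar $[a_i,b_i)$ of $M$ by $[a_i,\infty)$. This raises $\dim M_s$ by one exactly when $s\ge b_i$. By Lemma 6, it adds the bar $[b_i,\infty)_{j+1}$ and makes no other change to the diagram. For $S=[N]$, the same lemmas show that the diagram consists of the prescribed bars and a multiset $J$ of essential bars. The formula follows, and the single bar of dimension $0$ shows that $G_S$ is connected. □

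### B.2 Proof of Theorem 3 (Optimality)

*Proof.* The number of bars is at most the number of simplices, which is at most $2^\Delta n$.

Let $[a,b)_j\in D$. In the first graph, let $W$ be the set of vertices with feature in $[a,b]$, and let $W^+$ consist of $W$ and its neighbors. The corresponding sets in the second graph have the same sizes, since the graphs are 2-equivalent.

Suppose $|W^+|\le k$. Spoiler can then pebble all of $W^+$. Duplicator's answers give a feature-preserving isomorphism between the subgraphs induced on $W^+$ and on its counterpart. Every simplex with value in $[a,b]$ meets $W$ and so lies in $W^+$. Hence the filtered chain complexes

$$C_*(K_s)/C_*(K_{<a}),\qquad a\le s\le b,$$

of the two graphs are isomorphic.

Decompose the original filtered complex into single generators and pairs. In the quotient above, a pair survives as a pair exactly when both its times lie in $[a,b]$. The quotient therefore determines the multiplicity of $[a,b)_j$. That multiplicity differs between the graphs, which is a contradiction.

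Thus $(\Delta+1)|W|\ge|W^+|>k$. Applying this to $\nu$ bars with pairwise disjoint closures gives $n\ge k\nu/(\Delta+1)$. □

### B.3 Proof of Theorem 4 (Other characteristics)

*Proof.* Call a function on tuples of the graphs $G(\alpha)$ *invariant* if it agrees on matched tuples, for all $\alpha$ and $\alpha'$. The input tensor is invariant. By Lemma 8, sums and maxima over extensions of a tuple preserve invariance as long as at most $k$ entries are involved.

An equivariant update involves at most $2r$ entries, and a simplex has at most $d+2$ vertices. Equivariant updates and the construction of the filtration therefore preserve invariance. It suffices to show that an invariant filtration has the same diagram on every $G(\alpha)$. Graph-level pooling, node-level pooling and fusion then preserve invariance as well, and the theorem follows by induction on layers.

*Step 1: A common filtered vector space.* Apart from the edges of the hub path, assign each simplex to a block. A simplex of a sphere belongs to the block of its generator. A simplex of a piece that is not in the boundary belongs to the block of its relation. A hub and its edges to spheres belong to the hub's block.

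This identifies the simplices of all the $K(G(\alpha))$. The group $B_w$ permutes the oriented simplices of block $w$. Let $L_w$ be their span over the coefficient field, which we may assume algebraically closed.

By Proposition 5(3), two vertices of $\Gamma$ share at most $4q$ edges, so $\{w\}$ is closed. By Step 2 of Appendix C.3, every $\beta_w\in B_w$ extends to a solution on $\mathrm{cl}(\{w,w'\})$, for any $w'$, $\alpha$ and $\alpha'$. Each simplex has vertices in at most two blocks. An invariant filtration is consequently independent of $\alpha$ and preserved by every $B_w$.

Since $|B_w|$ is invertible in the field, $L_w$ splits into character spaces $L_{w,\chi}$, compatibly with the filtration.

*Step 2: Comparing boundary maps.* Write

$$\partial^\alpha=\partial'+\sum_e\partial_e^\alpha.$$

For $e=uv$, the term $\partial_e^\alpha$ is the part of the boundary that goes from the pieces $R(e,\mu,\mu')$ to the spheres in block $u$. The remaining map $\partial'$ is independent of $\alpha$ and preserves each $L_{w,\chi}$. It maps hub path edges into the spaces of trivial characters.

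For $z\in\mathbb E$, let $\tau_z$ move the piece $R(e,\mu,\mu')$ to $R(e,\mu,\mu'+\mu(z\,\cdot))$. An element $\beta\in B_v$ acts on these pieces as $\tau_{\beta_e}$. The formula in (R3) gives

$$\partial_e^\alpha=\partial_e^0\,\tau_{-\alpha_e}.\tag{2}$$

For $v\in U'$, $e\in E(v)$ and a nontrivial additive character $\psi$ of $\mathbb E$, define $\chi_{e,\psi}(\beta)=\psi(\beta_e)$. Any two coordinates of $B_v$ can be prescribed freely, so these characters of $B_v$ are nontrivial and pairwise distinct.

Let $\Theta$ multiply $L_{v,\chi_{e,\psi}}$ by $\psi(\alpha_e)$ and fix all other summands. It is a filtered automorphism that commutes with $\partial'$ and fixes $L_u$ for $u\in U$. By (2), $\partial_e^\alpha\Theta=\partial_e^0=\Theta\partial_e^0$. Therefore $\partial^\alpha\Theta=\Theta\partial^0$, and the diagrams agree. □

## C Deferred Proofs from Section 4

### C.1 Proof of Lemma 6 (Homology of a presentation)

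*Proof.* We first check that the clique complex is the glued space. A barycentric subdivision is a clique complex, and the subdivision of a subcomplex is an induced subcomplex. Each subdivision at least doubles the graph distance between disjoint subcomplexes. The boundary components of $P_r$ are thus induced and at mutual distance at least four.

Consider a clique containing an interior vertex of a piece. Its interior vertices all belong to that piece and are pairwise adjacent. Their boundary neighbors in $P_r$ therefore lie in a single boundary component, and the clique lifts uniquely to a simplex of $P_r$. Every other clique lies in one sphere, is a hub, or is an edge at a hub. This proves the claim.

Let $A_s\subseteq K_s$ consist of the hub path, the spheres present at time $s$, and the edges joining them to their hubs. It is homotopy equivalent to a wedge of $V_s$ spheres of dimension $j$. The complex $K_s$ is obtained from $A_s$ by attaching the pieces of time at most $s$. In particular it is connected.

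By excision, $H_*(K_s,A_s)$ is the direct sum of the groups $H_*(P_r,\partial P_r)$ over these pieces. Each summand has dimension one in degree $j+1$, has dimension $r-1$ in degree $1$, and vanishes otherwise. The connecting map

$$\mathbb F_p^{R_s}=H_{j+1}(K_s,A_s)\longrightarrow H_j(A_s)=\mathbb F_p^{V_s}$$

sends a relation to the sum of its terms. Its cokernel is $M_s$. Its kernel is $H_{j+1}(K_s)$, which therefore has injective persistence maps and dimension $R_s-V_s+\dim M_s$.

If $j\ge2$, the exact sequence of the pair gives $H_j(K_s)=M_s$ and $H_1(K_s)=H_1(K_s,A_s)$. If $j=1$, it gives

$$0\to M_s\to H_1(K_s)\to H_1(K_s,A_s)\to0.$$

The last module is the sum of the essential bars in part 3. Such a module is projective, so the sequence splits. There is no other reduced homology. □

### C.2 Proof of Lemma 7 (Switches)

*Proof.* Let $M^\circ$ be presented by all generators and all relations except the closing relations. We compute its dual, the space of assignments of values in $\mathbb F_p$ that satisfy these relations.

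By (R1), the value of $[w,\varphi]$ is linear in $\varphi$. It is thus $\varphi(c_w,y_w)$ for a unique $(c_w,y_w)\in X_w$. The relations (R3) with $\mu=0$ say that the $c_w$ are the restrictions of a codeword $c\in\mathcal C$. By (R2), the value of $x_i$ is $\lambda(c_{e_i})$.

Define $z\in\mathbb E^E$ by $z_e=y_{u,e}+y_{v,e}$. This is a sum of local checks, so $z\in\mathcal C^\perp$. Since $\alpha_S$ vanishes outside $I$, the remaining relations say that $z$ vanishes outside $I$. The projection $\mathcal C\to\mathbb E^I$ is onto, so this is equivalent to $z=0$. Hence

$$(M^\circ)^\vee=\mathcal C\oplus\{(y_w)_w:z=0\},$$

which does not depend on $S$.

The coordinates $c_{e_i}$ can be prescribed freely, so the $x_i$ are linearly independent in $M^\circ$. On every assignment, a closing relation at $e_i$ has value

$$\lambda(z_{e_i}-\alpha_{e_i}c_{e_i})=-\alpha_{e_i}\lambda(c_{e_i}),$$

because $\alpha_{e_i}\in\{0,1\}$. As an element of $M^\circ$, it therefore equals $-x_i$ if $i\in S$ and $0$ otherwise.

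For $s<t$, the space $M_s$ has basis $\{x_i:a_i\le s\}$. For $s\ge t$, it is $M^\circ/\langle x_i:i\in S,\ b_i\le s\rangle$. Extending the $x_i$ to a basis of $M^\circ$ gives the stated bars. □

### C.3 Proof of Lemma 8 (Hiding)

*Proof.* In the disjoint union $\Gamma$, every set $W$ of at most $2k$ vertices still spans at most $2q|W|$ edges.

*Step 1: If $|W|\le k$, then $|\mathrm{cl}(W)|\le2|W|$.* The empty set is closed, so assume $W\ne\varnothing$. The closure is obtained by repeatedly adding a vertex with more than $4q$ edges into the current set. After $|W|$ additions we would have $2|W|$ vertices spanning more than $4q|W|$ edges, which is impossible.

*Step 2: A solution on a closed set $W$ extends to every $W'\supseteq W$ with $|W'|\le2k$.* We use induction on $|W'\setminus W|$. The subgraph induced on $W'\setminus W$ has average degree at most $4q$, so it has a vertex $w$ of degree at most $4q$. Extend the solution to $W'\setminus\{w\}$. Since $W$ is closed, $w$ has at most $8q$ edges into $W'$. Proposition 5(2) gives a $\beta_w$ satisfying (1) on all of them.

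*Step 3: A solution on $W$ gives an isomorphism between the subgraphs of $G(\alpha)$ and $G(\alpha')$ induced on $\bigcup_{w\in W}\Omega_w$.* Hubs are fixed, and the attachments of the pieces (R1) and (R2) are preserved by definition. Consider $R(e,\mu,\mu')$ with $e=uv$ and $v\in W$, and put $\mu''=\mu'+\mu(\beta_{v,e}\,\cdot)$. Its second term is carried to

$$[v,\ \mu(y_e)-\mu''(c_e)].$$

If $u\in W$ as well, its first term is carried to

$$[u,\ \mu\big(y_e-(\alpha_e+\beta_{u,e}+\beta_{v,e})c_e\big)+\mu''(c_e)].$$

By (1), these are the terms of $R(e,\mu,\mu'')$ for $\alpha'$, as required.

Step 3 proves the first assertion of the lemma. The second holds because closure is monotone and solutions restrict to subsets.

For the third, let $\bar z$ meet the blocks $W$, and let $\beta$ be a solution on $\mathrm{cl}(W)$ carrying $\bar z$ to $\bar z'$. For each block $w$, Steps 1 and 2 extend $\beta$ to $\mathrm{cl}(W\cup\{w\})$. Let $\pi$ act on $\Omega_w$ by the $w$-component of this extension. Then $\pi$ permutes each $\Omega_w$, so it is a bijection, and every extended pair is matched. □

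## D Deferred Proofs from Section 5

### D.1 Proof of Corollary 9 (Vectorizations)

*Proof.* Set $\phi_j(a,a)=0$, and consider the identities

$$\phi_j(a,b)=\phi_j(a,\infty)+\phi_{j+1}(b,\infty)\qquad(j\ge1,\ 0\le a\le b<\infty).\tag{3}$$

Suppose one of them fails by an amount $\eta\ne0$. Apply Theorem 2 to $N$ copies of $(j,a,b)$ with $k=N$. The graphs $G_{[N]}$ and $G_\varnothing$ have $n\le2\kappa N$ vertices, are $N$-equivalent, and have values of $\Phi$ that differ by $N|\eta|$. They are not isomorphic, so $n>N$. This is the second case.

Suppose instead that (3) always holds. Taking $a=b$ gives $\phi_{j+1}(a,\infty)=-\phi_j(a,\infty)$. The function $g(a)=-\phi_1(a,\infty)$ then gives the formula of the first case. By the decomposition into single generators and pairs,

$$\Phi(G)=\sum_{\sigma\in K(G)}(-1)^{\dim\sigma}g(f(\sigma))-\sum_s g(s)\big(\dim H_0(K_s)-\dim H_0(K_{<s})\big),$$

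where $s$ ranges over the feature values. The first sum is determined by counts of colored cliques with at most $\Delta+1$ vertices. For the second, three variables suffice to define reachability within a sublevel graph of given size, and hence the size of each vertex's component. These sizes determine the number of components. So $\Phi$ is determined by $\max(3,\Delta+1)$-WL, which also excludes the second case. □

### D.2 Proof of Corollary 10 (Robust separation)

*Proof.* In the network of [22], node features are stored on the diagonal of the input tensor. Take the equivariant update to be the identity, and let the filtration network read the feature channel. The score of $\sigma$ is $|\sigma|^{-2}\sum_{v\in\sigma}f(v)$. Since features are nonnegative, the maximum of this score over the faces of $\sigma$ is $\max_{v\in\sigma}f(v)$. Zero attention logits and the identity embedding of lifetimes then give $T$.

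Apply Theorem 2 to $N$ copies of $[1,2)_1$ and $N$ copies of $[1,3)_1$, with $k=N$. Let $G$ contain the first family and $G'$ the second. Then $N<n\le3\kappa N$ and we may take $\Delta=\kappa$. Parts 1 and 2 follow for any $\delta\le1/(3\kappa)$.

For part 3, pass to the edited graph by first deleting edges and then inserting edges. This removes or adds at most $(2\Delta+1)\delta n$ edges and triangles. Each such simplex changes the rank of any map $H_1(K_s)\to H_1(K_{s'})$ by at most one. The multiplicity of a finite bar is a signed sum of four such ranks.

All features lie in $\{0,1,2,3\}$, so there are six possible finite bars. Their multiplicities change by at most $h=24(2\Delta+1)\delta n$ in total. Their lifetimes lie in $[1,3]$, so the mean changes by at most $2h/(N-h)$. This is at most $1/4$ when $\delta$ is sufficiently small. □

## E Construction of the Codes

We prove Proposition 5. The vertices of $\Gamma$ will be rational curves on a surface, and its edges will be their intersection points. Regular 2-forms on the surface will supply the codewords. Throughout, $q=p^5\ge32$, and varieties are over $\overline{\mathbb F}_p$.

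### E.1 Facts about Hilbert modular varieties

Choose a totally real field of degree 10 in which $p$ is inert. To obtain one, perturb the non-leading coefficients of $\prod_{i=1}^{10}(z-Li)$, for a large integer $L$, by less than $p$ so that it becomes irreducible modulo $p$.

Let $X$ be a Hilbert modular variety for this field, with sufficiently small level prime to $p$, and let $A\to X$ be the universal abelian scheme. The Hodge bundle is a sum of line bundles $\omega_i$, for $i\in\mathbb Z/10$. Verschiebung defines the partial Hasse invariants

$$h_i\in H^0(X,\ \omega_{i-1}^{p}\otimes\omega_i^{-1}).$$

Let $Z_i$ be the zero scheme of $h_i$, and let $Z_Q=\bigcap_{i\in Q}Z_i$. We use the following published facts.

- **(F1)** $X$ is smooth and quasi-projective of dimension 10, the bundle $\bigotimes_i\omega_i$ is ample, and $\Omega_X^1\cong\bigoplus_i\omega_i^2$ [7, 27]; see also [29, §2].
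- **(F2)** Each $Z_Q$ is nonempty and smooth of pure codimension $|Q|$. It is proper if $Q\ne\varnothing$. See [17], [11, §4] and [29, §3].
- **(F3)** On $Z_i$ there is an isomorphism $\omega_i\cong\omega_{i-1}^{-p}$ [11, Lemma 4.3].

Put $Q=(\mathbb Z/10)\setminus\{0,5\}$, and let $Y_0$ be a connected component of $Z_Q$. It is a smooth projective surface.

### E.2 The graph and the code

Let $Y$ be any connected finite étale cover of $Y_0$. Let $x,y$ be the numerical classes of $\omega_0,\omega_5$ on $Y$, and put $H=x+y$. By (F3), for $0\le i\le4$ the classes of $\omega_i$ and $\omega_{5+i}$ are $(-p)^ix$ and $(-p)^iy$. The ample bundle in (F1) has class $(1-p+p^2-p^3+p^4)H$, so $H$ is ample.

Let $D_0,D_5\subset Y$ be the preimages of $Z_0,Z_5$. By (F2), they are smooth and meet transversally. Their classes are

$$D_5\equiv qx-y,\qquad D_0\equiv qy-x.$$

By (F3), $qx+y$ has degree zero on every component of $D_5$, and $qy+x$ has degree zero on every component of $D_0$. Hence $q^2x^2=y^2$ and $q^2y^2=x^2$, so $x^2=y^2=0$. Put $n_Y=x\cdot y=H^2/2>0$.

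**Regular 2-forms.** The conormal bundle of $Z_Q$ is $\bigoplus_{i\in Q}\omega_i\otimes\omega_{i-1}^{-p}$, which is $\bigoplus_{i\in Q}\omega_i^2$ by (F3). The conormal sequence and (F1) give the total Chern class

$$c(\Omega_Y^1)=(1+2x)(1+2y).$$

Thus the canonical class is $K_Y\equiv2H$, with $K_Y^2=8n_Y$ and $c_2=4n_Y$. Noether's formula gives $\chi(\mathcal O_Y)=n_Y$. By Serre duality,

$$h^0(Y,K_Y)=\chi(\mathcal O_Y)-1+h^1(Y,\mathcal O_Y)\ge n_Y-1.\tag{4}$$

**The curves.** Let $Z$ be a component of $D_5$, and put $a=x\cdot Z$. Then $y\cdot Z=-qa$ and $H\cdot Z=(1-q)a$, so $a<0$. Components of $D_5$ are disjoint, so $Z^2=D_5\cdot Z=2qa$. Adjunction gives

$$2\,\mathrm{genus}(Z)-2=2qa+2(1-q)a=2a.$$

It follows that $a=-1$ and $Z\cong\mathbb P^1$. Therefore

$$H\cdot Z=q-1,\qquad K_Y\cdot Z=2q-2,\qquad Z^2=-2q,\qquad D_0\cdot Z=q^2+1.$$

The number of components of $D_5$ is $-x\cdot D_5=n_Y$. The symmetric statements hold for $D_0$.

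Let $\Gamma$ have a vertex $w$ for each component $Z_w$ of $D_0+D_5$, and an edge for each intersection point. It is bipartite and $(q^2+1)$-regular, with $2n_Y$ vertices.

**Dimension.** Choose a basis of the fiber of $K_Y$ at each intersection point. Let $C_w$ consist of the value vectors of sections of $K_Y|_{Z_w}\cong\mathcal O(2q-2)$. Every global section of $K_Y$ gives a word of the Tanner code.

If that word is zero, the section vanishes on every $Z_w$, since $q^2+1>2q-2$. It then comes from a section of $K_Y-D_0-D_5\equiv(3-q)H$. This class has negative intersection with $H$, so the section is zero. By (4),

$$\dim\mathcal C\ge n_Y-1.\tag{5}$$

**Products.** A linear combination of products of two words of $C_w$ is the value vector of a section of $\mathcal O(4q-4)$. If it is nonzero, it has at least $q^2+1-(4q-4)>8q$ nonzero coordinates. Thus $B_w^\perp$ has no nonzero word supported on $8q$ coordinates. By duality, this is Proposition 5(2).

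**Sparsity.** Let a set $W$ of vertices span $e(W)$ edges. The divisor $Z=\sum_{w\in W}Z_w$ satisfies $Z^2=2e(W)-2q|W|$ and $Z\cdot H=(q-1)|W|$. The Hodge index inequality $Z^2H^2\le(Z\cdot H)^2$ gives

$$e(W)\le q|W|+\frac{(q-1)^2|W|^2}{4n_Y}.\tag{6}$$

### E.3 Covers of every order of magnitude

Fix a prime $\ell\ne p$. Let $Y_i\to Y_0$ be the connected étale cover corresponding to the kernel of the monodromy action on $A[\ell^i]$. Each cover $Y_{i+1}\to Y_i$ has degree at most $\ell^{400}$. We show that the degrees over $Y_0$ are unbounded.

Suppose not. Then all $\ell$-power torsion of $A$ is rational over the function field $\mathcal K$ of some $Y=Y_i$. Let $\tau:A'_{\mathcal K}\to A_{\mathcal K}$ be the Chow trace, where $A'$ is an abelian variety over $\overline{\mathbb F}_p$. The map $\tau$ has finite kernel, and the Lang–Néron theorem says that $A(\mathcal K)/\tau(A'(\overline{\mathbb F}_p))$ is finitely generated [8].

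The $\ell$-power torsion is divisible, so it maps to zero in this quotient. It is also Zariski dense, so $\tau$ is an isogeny. Homomorphisms between the generic fibers of abelian schemes extend over a normal base [14, Proposition I.2.7]. Applying this to $\tau$ and to an isogeny $\tau'$ with $\tau'\tau$ a nonzero integer shows that all closed fibers of $A$ over $Y$ are isogenous. We now exhibit two that are not.

The contravariant Dieudonné module of a fiber is $\Lambda=\bigoplus_{i\in\mathbb Z/10}\Lambda_i$, with each summand of rank two. Write $F$ and $V$ for Frobenius and Verschiebung. Both $F\Lambda_{i-1}$ and $V\Lambda_{i+1}$ have colength one in $\Lambda_i$. They coincide exactly when $h_i=0$, and then

$$F^2\Lambda_{i-1}=p\Lambda_{i+1}.\tag{7}$$

At a point of $D_0\cap D_5$, all the $h_i$ vanish. So $F^{10r}\Lambda=p^{5r}\Lambda$ for every $r$.

At a point outside $D_0\cup D_5$, equation (7) holds for $i\in Q$. Hence $p^{-2}F^4$ maps $\Lambda_i$ bijectively onto $\Lambda_{i+4}$ for $i=0,1,5,6$. The operator $p^{-2}F^5$ therefore maps $\Lambda_0$ to $\Lambda_5$ and $\Lambda_5$ to $\Lambda_0$. Modulo $p$, both maps have rank one. The first has image $F\Lambda_4$ and kernel $V\Lambda_1$, and the second has image $F\Lambda_9$ and kernel $V\Lambda_6$.

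Since $h_5$ and $h_0$ are nonzero, neither image is the kernel of the other map. No iterate therefore vanishes modulo $p$, so $F^{10r}\Lambda\not\subseteq p^{4r+1}\Lambda$ for every $r$. An isogeny with the first fiber would give $F^{10r}\Lambda\subseteq p^{5r-r_0}\Lambda$ for a fixed $r_0$. This is a contradiction for large $r$, so the degrees are unbounded.

### E.4 Proof of Proposition 5

*Proof.* We have $n_{Y_i}=n_{Y_0}\deg(Y_i/Y_0)$. Given $m$, take the first cover $Y=Y_i$ with $n_Y\ge qm$. By Appendix E.3 it exists and satisfies $n_Y=O_p(m)$. Equation (5) gives property 1, property 2 was proved in Appendix E.2, and (6) gives property 3.

It remains to choose one finite field for all $m$. Fix the bases at the intersection points on $Y_0$ and pull them back to $Y$. Since $\mathbb P^1$ has no nontrivial connected finite étale cover, each $Z_w$ maps isomorphically onto a curve of $Y_0$. This isomorphism respects the intersection points, the canonical bundle and the chosen bases.

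Every local code is consequently a copy of one of the finitely many local codes on $Y_0$. Choose a finite field $\mathbb E$ containing the coordinates of a basis for each of them. Restricting the codes to $\mathbb E$ preserves the ranks of their defining equations, and hence all three properties. □
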